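# Sharp Population Thresholds for the Constant Step-Size $(1,\lambda)$-ES with Log-Concave Steps under a Linear Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chotard and Holeňa showed that, under ergodicity conditions, isotropic steps make a constant step-size $(1,\lambda)$-ES with resampling diverge in the right direction on a linear function with a linear constraint. We determine, up to absolute constants, the population size that replaces isotropy when the steps are log-concave. Let $\theta\in(0,\pi/2)$ be the angle between the two gradients in the metric of the step covariance. In every dimension, $\lambda\ge C\theta^{-1/3}$ suffices for all centrally symmetric log-concave steps, and $\lambda\ge C\theta^{-1}$ for all log-concave steps with mean zero. Both exponents are optimal in the worst case. The first is attained by the uniform distribution on a cube, and the second by a distribution with logistic marginals and an Archimedean copula. Without log-concavity, no population size depending only on $\theta$ suffices, even for i.i.d. symmetric coordinates.

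## 1 Introduction

Evolution Strategies (ES) usually draw their random steps from a normal distribution, but other choices often work as well. Steps with independent coordinates and finite fourth moments give nearly the same local convergence rates [5]. Uniform, Laplace and logistic coordinates perform much like normal ones on benchmarks [6], and such samplers are now included in a CMA-ES framework [7]. These three distributions are symmetric and log-concave, but not isotropic.

A basic test for an ES is to maximize a linear function under a linear constraint, with unfeasible candidates resampled. Arnold [2] analysed the $(1,\lambda)$-ES on this problem for normal steps. Chotard, Auger and Hansen [3,4] proved by Markov chain methods that, with constant step-size, it diverges at a positive rate. Chotard and Holeňa [1] extended the ergodicity results to general distributions. They obtained a positive rate for steps that are isotropic after normalization of the covariance [1, Proposition 4], and proposed the permutation invariance of Archimedean copulas as a weakened form of isotropy.

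Our aim is to find how far this positivity result extends. With $\theta$ the angle between the gradients in the covariance metric, and with absolute constants $c,C,\lambda_0$, we prove the following for constant step-size.

- For symmetric log-concave steps, the ES succeeds once $\lambda\ge C\theta^{-1/3}$. For uniform steps on a cube and $\lambda_0\le\lambda\le0.3\,\theta^{-1/3}$, there is a problem of angle $\theta$ on which the fitness tends to $-\infty$.
- For log-concave steps with mean zero, it succeeds once $\lambda\ge C/\theta$. One such distribution, with an Archimedean copula, fails on a problem of angle $\theta$ whenever $\lambda_0\le\lambda\le c/\theta$.
- For independent $\pm1$ coordinates, it fails on one fixed problem for every $\lambda\ge2$.

To our knowledge, no population thresholds for the sign of this divergence rate have been published. The threshold $1/\theta$ is natural, since with that many offspring a parent on the constraint is likely to have an improving child. The main result is that central symmetry reduces it to its cube root. Selection pushes the parent along the constraint with strength $\lambda\theta$. The shape of the distribution adds a bias, and symmetry cancels this bias down to order $\lambda^{-2}$ but, in general, no further.

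Section 2 defines the problem and the algorithm. Section 3 gives estimates on the feasible and selected steps. Section 4 proves the sufficient conditions, and Section 5 gives the matching examples.

### Notations

We write $x_+=\max(x,0)$ and $x_-=(-x)_+$, and $[\boldsymbol x]_i$ for the $i$-th coordinate of $\boldsymbol x$. A distribution is *log-concave* if it has a density whose logarithm is concave, the value $-\infty$ being allowed. It is *symmetric* if it is invariant under $\boldsymbol x\mapsto-\boldsymbol x$. For a Markov chain, $\mathbf E_\delta$ and $\mathbf E_\pi$ denote expectations with initial state $\delta$ and initial law $\pi$.

## 2 Problem setting and algorithm

For linearly independent linear forms $f,g$ on $\mathbb R^n$, the problem is

$$\text{maximize } f(\boldsymbol x)\quad\text{subject to } g(\boldsymbol x)\le0. \tag{1}$$

Fix a step-size $\sigma>0$, a feasible $\boldsymbol X_0$, and a step distribution $H$ with mean zero and nonsingular covariance. At iteration $t$, each of $\lambda$ independent offspring $\boldsymbol X_t+\sigma\boldsymbol M$, with $\boldsymbol M\sim H$, is redrawn until it is feasible. The one with the largest $f$-value becomes $\boldsymbol X_{t+1}=\boldsymbol X_t+\sigma\boldsymbol M_t^\star$.

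The *angle* of the problem and the normalized *rate* are defined by

$$\cos\theta=\operatorname{Corr}\big(f(\boldsymbol M),g(\boldsymbol M)\big),\qquad r_t=\frac{f(\boldsymbol X_t)-f(\boldsymbol X_0)}{t\,\sigma\sqrt{\operatorname{Var}f(\boldsymbol M)}} .$$

We assume $\theta\in(0,\pi/2)$. When the coordinates of $\boldsymbol M$ are i.i.d., $\theta$ is the Euclidean angle between $\nabla f$ and $\nabla g$.

Multiplying $f$ or $g$ by a positive constant changes nothing. We use coordinates $(U,V)$ in which

$$g(\boldsymbol M)=U,\qquad f(\boldsymbol M)=U+\varepsilon V,\qquad\varepsilon>0 .$$

For $\rho\in(0,1/2]$, we call $(U,V)$ *$\rho$-regular* if it has a log-concave density $p$ with

$$p\ge\rho\ \text{ on }[-2\rho,2\rho]^2,\qquad p(u,v)\le\rho^{-1}e^{-\rho(|u|+|v|)}\ \text{ on }\mathbb R^2 .$$

The *standard coordinates* are obtained by scaling so that $\operatorname{Var}U=\operatorname{Cov}(f(\boldsymbol M),U)=1$ and taking $\varepsilon=\tan\theta$. Then $(U,V)$ has identity covariance and $\operatorname{Var}f(\boldsymbol M)=\cos^{-2}\theta$.

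If $H$ is log-concave, so is the law of $(U,V)$, by Prékopa's theorem [8]. Upper semicontinuous log-concave densities on $\mathbb R^2$ with mean zero and identity covariance have a common upper bound $e^{B-A\|\boldsymbol x\|}$ with $A>0$. They also have a common positive lower bound at each point of norm at most $1/9$ [9, Theorem 5]. Apply the lower bound at the corners of a small square and use log-concavity. It follows that *the standard coordinates of every log-concave $H$ with mean zero are $\rho$-regular for one absolute constant $\rho$.*

As in [1–4], $\delta_t=-g(\boldsymbol X_t)/\sigma$ is a Markov chain on $\mathbb R_+$, with $\delta_{t+1}=\delta_t-U_t^\star$. We denote its transition kernel by $P$.

## 3 Estimates on the feasible and selected steps

Let $(U,V)$ be $\rho$-regular and let $F$ be the distribution function of $U$, so that $F(0)\ge8\rho^3$. Given $\delta_t=\delta$, we describe a feasible offspring by $V$ and by its distance to the constraint, $Z=\delta-U$. The pair $(Z,V)$ has density

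$$q_\delta(z,v)=p(\delta-z,v)\,\mathbf 1_{z\ge0}/F(\delta).$$

Selection minimizes $T=Z-\varepsilon V$, and $\delta_{t+1}=Z^\star$. Put $G_\delta(y)=\Pr(T>y)$. As in [1, Lemma 1], the selected pair $(Z^\star,V^\star)$ has density

$$\lambda\,q_\delta(z,v)\,G_\delta(z-\varepsilon v)^{\lambda-1}. \tag{2}$$

In particular, for all $\delta$ and $\varepsilon$, with $C$ depending only on $\rho$,

$$\mathbf E_\delta\big(|U^\star|+|V^\star|\big)^2\le C\lambda . \tag{3}$$

**Standing assumption.** Up to and including Proposition 2, we fix $K\ge1$ and assume $\lambda\varepsilon\le K$ and $\lambda\ge\lambda_0(\rho,K)$, with $\lambda_0$ large enough. The positive constants $c,C$ depend only on $\rho$ and $K$ and may change from line to line.

The density $p$ may be discontinuous, but its sections vary in a Lipschitz way.

**Lemma 1.** *For $u,u'\in[-\rho,\rho]$, $\delta\in[0,\rho]$ and $s\ge0$,*

$$\int(1+|v|)^4\,|p(u,v)-p(u',v)|\,dv\le C|u-u'|, \tag{4}$$

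$$\int_0^s\!\!\int(1+|v|)^4\,|q_\delta(z,v)-q_0(z,v)|\,dv\,dz\le C\delta s . \tag{5}$$

*Proof.* Write $u'=(1-\tau)u+\tau b$ with $b=\pm2\rho$ and $0\le\tau<1$. Then $\tau\le|u-u'|/\rho$. Apply log-concavity between the point $(u,v/(1-\tau))$ and each of $(b,0)$ and $(u,0)$. Since $p\le1/\rho$, both $p(u',v)$ and $p(u,v)$ are at least $\rho^{2\tau}p(u,v/(1-\tau))$. Hence, for $0\le k\le4$,

$$\int|v|^k\big(p(u,v)-p(u',v)\big)_+dv\le\big(1-\rho^{2\tau}(1-\tau)^{k+1}\big)\int|v|^kp(u,v)\,dv\le C\tau .$$

Exchanging $u$ and $u'$ gives (4).

In (5), the change of normalization contributes at most $C\delta s$, because $F(\delta)-F(0)\le C\delta$. For $s\le\rho$, the rest follows from (4). For $s>\rho$, use that $p(\cdot,v)$ is unimodal, so that

$$\int|p(u+\delta,v)-p(u,v)|\,du\le2\delta\sup_up(u,v)\le C\delta e^{-\rho|v|}.\qquad\square$$

Define the regression function $m(u)=\int vp(u,v)\,dv\big/\int p(u,v)\,dv$ on $[-\rho,\rho]$, and extend it continuously by constants. By (4), $m$ is bounded by $C$ and is $C$-Lipschitz. If $H$ is symmetric, $m$ is odd.

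**Lemma 2.** *Take $\lambda-1$ or $\lambda$ independent pairs with densities $q_{\delta^{(i)}}$, where all $\delta^{(i)}\in[0,\rho]$. The pair $(Z^\circ,V^\circ)$ that minimizes $T$ satisfies, for $k\ge1$,*

$$\mathbf E(Z^\circ)^k\le C_k\lambda^{-k},\qquad\mathbf E|V^\circ|^k\le C_k,\qquad\mathbf E\big[(1+Z^\circ+|V^\circ|)\mathbf 1_{Z^\circ>\rho/2}\big]\le Ce^{-c\lambda}.$$

*Proof.* For $\delta\le\rho$ we have $q_\delta\ge\rho$ on $[0,\rho]\times[-\rho,\rho]$. Therefore $G_\delta(y)\le1-\rho^2\min(y_+,\rho)$. Also,

$$\min\big((z-\varepsilon v)_+,\rho\big)\ge\min(z,\rho)-\varepsilon|v| .$$

Put $b=\min(\rho^2/2,\rho/(2K))$. Since $\lambda-2\ge\lambda/2$, any product of at least $\lambda-2$ factors $G_{\delta^{(i)}}(z-\varepsilon v)$ is at most

$$\exp\big(\rho|v|/2-b\lambda\min(z,\rho)\big). \tag{6}$$

As $q_\delta\le Ce^{-\rho(z+|v|)}$, the density of $(Z^\circ,V^\circ)$ is at most $C\lambda\exp(-\rho z-\rho|v|/2-b\lambda\min(z,\rho))$. Integration gives the three bounds. $\square$

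The next lemma measures what selection gains along the constraint.

**Lemma 3.** *For $\delta\in[0,\rho]$, let $\gamma(\delta)=\mathbf E_\delta\big[(V^\star-m(U^\star))\mathbf 1_{Z^\star\le\rho}\big]$. Then $c\lambda\varepsilon\le\gamma(\delta)\le C\lambda\varepsilon$.*

*Proof.* Put $w=G_\delta^{\lambda-1}$ and $\bar q(z)=\int q_\delta(z,v)\,dv$, which lies in $[c,C]$ for $0\le z\le\rho$. By (2) and Chebyshev's symmetrization of a covariance,

$$\gamma(\delta)=\int_0^\rho\frac{\lambda}{\bar q(z)}\iint_{v>v'}(v-v')\big(w(z-\varepsilon v)-w(z-\varepsilon v')\big)\,q_\delta(z,v)\,q_\delta(z,v')\,dv\,dv'\,dz . \tag{7}$$

The integrand is nonnegative, since $w$ is nonincreasing.

The density of $T$ at $y$ is $\int q_\delta(y+\varepsilon v,v)\,dv$. It is at most $C$ everywhere, and at least $\rho^2$ on $[0,\rho/2]$. Moreover $G_\delta(y)\ge1-C(y+\varepsilon)$ for $y\ge0$. Hence $-w'\ge c\lambda$ on $[0,(1+K)/\lambda]$. Restricting (7) to $z\le1/\lambda$ and $-\rho\le v'<v\le0$ gives the lower bound.

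By (6), the difference of the values of $w$ in (7) is at most $C\lambda\varepsilon(v-v')e^{\rho|v|/2-b\lambda z}$. This gives the upper bound. $\square$

Near the constraint, the chain forgets its state in one step, up to a relative error $1/\lambda$.

**Lemma 4.** *For $\delta\in[0,\rho]$ and every $1$-Lipschitz function $\varphi$, we have $|P\varphi(\delta)-P\varphi(0)|\le C\delta/\lambda$.*

*Proof.* We use Lindeberg's replacement method, changing the densities of the $\lambda$ pairs from $q_0$ to $q_\delta$ one at a time. Condition on the other $\lambda-1$ pairs, and let $(Z^\circ,V^\circ)$ be the best of them. The conditional expectation of $\varphi(Z^\star)$ changes by

$$\iint\big(\varphi(z)-\varphi(Z^\circ)\big)\,\mathbf 1_{z-\varepsilon v<Z^\circ-\varepsilon V^\circ}\,(q_\delta-q_0)(z,v)\,dz\,dv .$$

Put $s=Z^\circ+\varepsilon|V^\circ|+\varepsilon$. Where the integrand is nonzero, both $z$ and $Z^\circ$ lie in $[0,s(1+|v|)]$. Split the integral according to $j\le1+|v|<j+1$. By (5), its absolute value is at most

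$$\sum_{j\ge1}s(j+1)\cdot j^{-4}\cdot C\delta s(j+1)\le C\delta s^2 .$$

Lemma 2 gives $\mathbf Es^2\le C\lambda^{-2}$, and there are $\lambda$ replacements. $\square$

## 4 Divergence of the $(1,\lambda)$-ES with log-concave steps

We first prove stability, with bounds that are uniform over regular distributions. We will use the following fact several times. If a stationary chain $(\delta_t)$ has integrable increments and $\varphi$ is Lipschitz, then

$$\mathbf E_\pi\big[\varphi(\delta_1)-\varphi(\delta_0)\big]=0 . \tag{8}$$

To see this, truncate $\varphi$ and apply dominated convergence.

**Proposition 1.** *Under the standing assumption, $(\delta_t)$ is positive Harris recurrent, and its invariant law $\pi$ satisfies*

$$\pi\big((\rho,\infty)\big)\le Ce^{-c\lambda},\qquad\mathbf E_\pi\min(\delta_0,\rho)^k\le C_k\lambda^{-k}\quad(k\ge1). \tag{9}$$

*From every initial point, $(f(\boldsymbol X_t)-f(\boldsymbol X_0))/(\sigma t)\to\varepsilon\,\mathbf E_\pi V^\star$ almost surely. Moreover,*

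$$\mathbf E_\pi V^\star=\Gamma+\mathbf E_\pi m(U^\star)+O(e^{-c\lambda}),\qquad\Gamma:=\int_{[0,\rho]}\gamma\,d\pi\in[c\lambda\varepsilon,C\lambda\varepsilon]. \tag{10}$$

*Proof.* Take $W(\delta)=(\delta-\rho/2)_+$. On $[0,\rho]$, Lemma 2 gives $PW-W\le Ce^{-c\lambda}$.

Now let $\delta>\rho$. Except with probability $Ce^{-c\lambda}$, some offspring has $(U,V)\in[3\rho/4,\rho]\times[0,\rho]$, and all offspring have $\varepsilon V\le\rho/4$. In that case $U^\star\ge\rho/2$, so $W$ decreases by at least $\rho/2$. Otherwise $W$ increases by at most $|U^\star|$. By (3) and the Cauchy–Schwarz inequality, $PW-W\le-\rho/4$ on $(\rho,\infty)$.

The set $[0,\rho]$ is small. Indeed, for $\delta\le\rho$ all the densities $q_\delta$ are at least $\rho$ on $[0,\rho]^2$, and the rule that selects $Z^\star$ from the $\lambda$ pairs does not involve $\delta$. The drift bounds make the hitting time of $[0,\rho]$ integrable from every state. Foster's criterion [10, Theorem 11.3.4] then gives positive Harris recurrence.

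Applying (8) to $W$ gives the first bound in (9). The second follows from the first and Lemma 2, since $\delta_1$ also has law $\pi$. Applying (8) to the identity gives $\mathbf E_\pi U^\star=0$.

The time averages of the bounded function $\delta\mapsto\mathbf E_\delta(U^\star+\varepsilon V^\star)$ converge to its mean under $\pi$ [10, Theorem 17.0.1]. The deviations of the steps from these conditional means are martingale differences with bounded variance, by (3), so their averages tend to zero. This proves the almost sure limit.

Finally, the events $\{\delta_0>\rho\}$ and $\{\delta_0\le\rho<Z^\star\}$ contribute $O(e^{-c\lambda})$ to $\mathbf E_\pi(V^\star-m(U^\star))$, by (3), (9) and Lemma 2. With Lemma 3, this gives (10). $\square$

The term $\mathbf E_\pi m(U^\star)$ is the bias caused by the shape of the distribution. Since $U^\star=\delta_0-\delta_1$ is of order $1/\lambda$, a direct estimate bounds it by $O(1/\lambda)$ for symmetric steps. We gain one more power because $\delta_0$ and $\delta_1$ are nearly independent.

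**Proposition 2.** *Under the standing assumption, $|\mathbf E_\pi m(U^\star)-m(0)|\le C/\lambda$. If $H$ is symmetric, then $|\mathbf E_\pi m(U^\star)|\le C/\lambda^2$.*

*Proof.* The first claim follows from (9), because $m$ is bounded and Lipschitz.

For the second, let $\nu=P(0,\cdot)$ and $\psi(\delta)=\int m(\delta-z)\,\nu(dz)$. The function $\psi$ is bounded by $C$ and is $C$-Lipschitz. Since $m$ is odd,

$$P\psi(0)=\iint m(z'-z)\,\nu(dz)\,\nu(dz')=0 .$$

For $\delta\le\rho$, apply Lemma 4 to $m(\delta-\cdot)$ and to $\psi$:

$$|\mathbf E_\delta m(U^\star)-\psi(\delta)|\le C\delta/\lambda,\qquad|P\psi(\delta)|\le C\delta/\lambda .$$

Integrate both bounds against $\pi$, and use (9) and $\int\psi\,d\pi=\int P\psi\,d\pi$. $\square$

We now drop the standing assumption and treat large $\lambda\theta$, where no recurrence is needed.

**Lemma 5.** *There are absolute constants $K_0\ge1$ and $c>0$ with the following property. Let $H$ be log-concave with mean zero, and put $S=U\cos\theta+V\sin\theta$ in standard coordinates. If $\lambda\sin\theta\ge K_0$, then $\mathbf E_\delta S^\star\ge c\sin\theta$ for all $\delta\ge0$.*

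*Proof.* Put $\eta=\sin\theta$. For every $\delta$, a feasible step $(U,V)$ has density at least $\rho$ on $[-\rho,0]\times[0,\rho]$. The rectangle $[-\rho\eta/4,0]\times[\rho/2,\rho]$ thus has probability at least $\rho^3\eta/8$, and $S\ge\rho\eta/4$ on it. For large $K_0$, it follows that $\mathbf E_\delta S^\star_+\ge\rho\eta/8$.

Likewise, a feasible step satisfies $\Pr(S\ge-y)\ge\rho^2\min(y,\rho)$ for $y\ge0$, and $\mathbf E|S|\le1/F(0)$. Therefore

$$\mathbf E_\delta S^\star_-=\int_0^\infty\Pr(S<-y)^\lambda\,dy\le\frac1{\rho^2\lambda}+\frac{e^{-\rho^3(\lambda-1)}}{F(0)}\le\frac{C}{\lambda}\le\frac{C\eta}{K_0},$$

where $C$ does not depend on $K_0$. Take $K_0\ge16C/\rho$. $\square$

**Proposition 3 (sufficient population sizes).** *There are absolute constants $c,C>0$ such that the following holds in every dimension. Let the ES run on a problem (1) of angle $\theta\in(0,\pi/2)$, with a log-concave $H$ of mean zero. Assume that*

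$$\lambda\ge C\theta^{-1},\qquad\text{or that $H$ is symmetric and}\quad\lambda\ge C\theta^{-1/3}.$$

*Then, from every feasible initial point,*

$$\liminf_{t\to\infty}r_t\ge c\min(\lambda\theta^2,\theta)\quad\text{almost surely}.$$

*If $H$ is symmetric and $C\theta^{-1/3}\le\lambda\le\theta^{-1}$, then $r_t$ converges almost surely to a constant in $[c\lambda\theta^2,C\lambda\theta^2]$.*

*Proof.* In standard coordinates, $r_t$ is the average of $S_0^\star,\dots,S_{t-1}^\star$. If $\lambda\sin\theta\ge K_0$, then Lemma 5, (3) and the martingale law of large numbers give $\liminf r_t\ge c\theta$. For large $C$, this covers the case $\lambda\ge C/\theta$.

There remains the symmetric case with $\lambda\sin\theta<K_0$, which includes $\lambda\le1/\theta$. For large $C$ we have $\lambda\ge\max(2K_0,\lambda_0(\rho,2K_0))$. Then $\sin\theta<1/2$ and $\lambda\tan\theta\le2K_0$, so Propositions 1 and 2 apply with absolute constants. They give $r_t\to\sin\theta\;\mathbf E_\pi V^\star$, where

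$$c_1\lambda\theta-C_1\lambda^{-2}\le\mathbf E_\pi V^\star\le C_1\lambda\theta+C_1\lambda^{-2}.$$

Both claims follow once $\lambda^3\theta\ge2C_1/c_1$. $\square$

## 5 Lower bounds from specific distributions

The exponent $1/3$ is attained by independent uniform coordinates. We tilt the constraint so that it passes at distance of order $1/\lambda$ from two opposite corners of the square.

**Proposition 4 (uniform steps).** *Let $H$ be uniform on $[-1,1]^n$ with $n\ge2$, and fix $s>0$. For $\kappa\in(0,1]$, put $\beta=1-s/\lambda$, $\varepsilon=\kappa/\lambda^3$ and*

$$g(\boldsymbol x)=[\boldsymbol x]_1+\beta[\boldsymbol x]_2,\qquad f(\boldsymbol x)=g(\boldsymbol x)+\varepsilon[\boldsymbol x]_2 .$$

*For large $\lambda$, almost surely,*

$$\lim_{t\to\infty}\frac{f(\boldsymbol X_t)}{\sigma t}=\frac{\varepsilon}{\lambda^2}\Big(\frac\kappa3-\frac{B(s)}8+o(1)\Big),\qquad B(s)=\frac{e^{-s}(1-e^{-s})(5-3e^{-s})}6, \tag{11}$$

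*where $o(1)\to0$ as $\lambda\to\infty$, uniformly in $\kappa$. Consequently, there is an absolute $\lambda_0$ such that, whenever $\lambda_0\le\lambda\le0.3\,\theta^{-1/3}$, some problem of angle $\theta$ has $\lim r_t<0$ almost surely.*

*Proof.* Take $U=g(\boldsymbol M)$ and $V=[\boldsymbol M]_2$. This pair has density $1/4$ on $\{|u-\beta v|\le1,\ |v|\le1\}$, so it is $\rho$-regular with $\rho=1/4$. Proposition 1 applies with $K=1$, and we evaluate the two terms of (10). Constants may depend on $s$, and $\kappa$ may vary with $\lambda$.

*The gain.* In (7), put $\delta=x/\lambda$ and $z=y/\lambda$, with $x$ bounded and $y>0$ fixed. Then $q_\delta(z,v)\to1/2$ for $|v|<1$, and $\bar q(z)\to1$. Since $\lambda\varepsilon\to0$, we also have $-w'/\lambda\to e^{-y}$ uniformly on $[z-\varepsilon,z+\varepsilon]$. The upper bound in the proof of Lemma 3 provides domination, so

$$\frac{\gamma(x/\lambda)}{\lambda\varepsilon}\to\operatorname{Var}(V)\int_0^\infty e^{-y}dy=\frac13$$

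uniformly for bounded $x$. By (9) and Lemma 3, $\Gamma=(1/3+o(1))\kappa\lambda^{-2}$.

*The kernel.* Define the odd functions

$$I(x)=\operatorname{sgn}(x)(|x|-s)_+,\qquad J(x)=\operatorname{sgn}(x)(|x|-s)_+^2 .$$

Given $U=u$, the variable $V$ is uniform on $[-1,1]\cap[(u-1)/\beta,(u+1)/\beta]$. Hence, for $|x|\le\lambda/4$,

$$m(x/\lambda)=\frac{I(x)}{2\beta\lambda},\qquad2F(x/\lambda)=1+\frac x\lambda-\frac{J(x)}{4\beta\lambda^2}. \tag{12}$$

Put $\Omega(x)=x^2/2+J(x)/4$ and $L(x)=\lambda\ln(2F(x/\lambda))$. On the same range, $L'\ge c$ and

$$L(x)=x-\Omega(x)/\lambda+O\big((1+|x|)^3\lambda^{-2}\big).$$

Let $\delta=x/\lambda\le1/4$, and let $Z_{\min}$ be the smallest $Z$ among the offspring. We claim that, for all $y\ge0$,

$$\Pr(\lambda Z_{\min}>y)=e^{-y}\Big(1+\frac{\Omega(x)-\Omega(x-y)}\lambda\Big)+O\Big(\frac{(1+x+y)^4e^{-cy}}{\lambda^2}\Big). \tag{13}$$

For $y\le\lambda/4$, the left side is $e^{-D}$ with $D=L(x)-L(x-y)$. Here $D\ge cy$ and $|D-y|\le C(1+x+y)^2/\lambda$, so Taylor's formula at $D=y$ gives (13). For $y>\lambda/4$, the left side is at most $e^{-c\lambda}$ and vanishes for $y>3\lambda$. Both it and the main term are then absorbed by the error term, because $1\le16y^2/\lambda^2$.

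Since $|V|\le1$, we have $0\le\lambda(Z^\star-Z_{\min})\le2\lambda\varepsilon\le2\lambda^{-2}$. Let $Y,Y'$ be independent standard exponential variables, and let $\varphi$ be $2$-Lipschitz. Integrating (13) against $\varphi'$, and then integrating by parts, gives

$$\mathbf E_\delta\,\varphi(\lambda\delta_1)=\mathbf E\varphi(Y)+\frac1\lambda\mathbf E\big[\varphi(Y)\Lambda(x,Y)\big]+O\Big(\frac{(1+x)^4}{\lambda^2}\Big), \tag{14}$$

where $\Lambda(x,y)=\Omega(x)-\Omega(x-y)-\Omega'(x-y)$. By (9) and (14), the stationary law of $\lambda\delta_t$ converges weakly to that of $Y$.

*The bias.* Put $\bar I(x)=\mathbf EI(x-Y)$ and $\bar J(x)=\mathbf EJ(x-Y)$. As in Hoeffding's decomposition, define

$$\chi(x,y)=I(x-y)-\bar I(x)+\bar I(y).$$

This function is antisymmetric, and $\mathbf E\chi(x,Y)=\mathbf E\chi(Y,x)=0$ for all $x\ge0$. By (8),

$$\mathbf E_\pi I(\lambda U^\star)=\mathbf E_\pi\chi(\lambda\delta_0,\lambda\delta_1).$$

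As $|\chi(x,y)|\le2|x-y|$, the event $\delta_0>\rho$ contributes $O(e^{-c\lambda})$. On its complement, apply (14) to $\varphi=\chi(x,\cdot)$. The first term vanishes, and the coefficient of $1/\lambda$ is continuous in $x$ with polynomial growth. Weak convergence and the moment bounds (9) therefore give

$$\lambda\,\mathbf E_\pi I(\lambda U^\star)\to\mathbf E\big[\chi(Y',Y)\Lambda(Y',Y)\big].$$

Symmetric functions of $(x,y)$, and functions of one variable, contribute nothing to this expectation. Since $J'$ is even, the only remaining term of $\Lambda$ is $-J(x-y)/4$. The limit is thus $-B/4$, where

$$B=\mathbf E\big[(IJ)(Y'-Y)\big]-2\,\mathbf E\big[\bar I(Y)\bar J(Y)\big].$$

The first expectation is $6e^{-s}$, because $|Y'-Y|$ is standard exponential. For the second, put $A(y)=y-1+e^{-y}$. For $x\ge0$ and $y=(x-s)_+$,

$$\bar I(x)=A(y)-e^{-x-s},\qquad\bar J(x)=y^2-2A(y)-2e^{-x-s}.$$

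We have $\mathbf E[Y^2A(Y)]=17/4$, $\mathbf E[A(Y)^2]=5/6$ and $\mathbf E[Y^2e^{-Y}]=1/4$. It follows that

$$\mathbf E\big[\bar I(Y)\bar J(Y)\big]=\tfrac{31}{12}e^{-s}+\tfrac23e^{-2s}-\tfrac14e^{-3s},$$

so $B=(5e^{-s}-8e^{-2s}+3e^{-3s})/6=B(s)$.

By (12), $m(U^\star)=I(\lambda U^\star)/(2\beta\lambda)$ when $\delta_0,\delta_1\le\rho$, and the other cases contribute $O(e^{-c\lambda})$. Thus $\mathbf E_\pi m(U^\star)=-(B(s)/8+o(1))\lambda^{-2}$, which proves (11).

*The consequence.* Take $s=\ln(5/2)$, so that $B(s)/8=0.019$. For large $\lambda$, (11) is negative for all $\kappa\le0.055$. The angle is

$$\theta=\arctan(\beta+\varepsilon)-\arctan\beta=(1/2+o(1))\kappa\lambda^{-3}.$$

By continuity, these values of $\kappa$ cover all angles $0<\theta\le0.027\lambda^{-3}$. $\square$

Symmetric marginals and an Archimedean copula cannot replace central symmetry. Consider Gumbel's bivariate logistic distribution [11], with distribution function $(1+e^{-x_1}+e^{-x_2})^{-1}$. Its marginals are standard logistic, and its copula is Archimedean with generator $1/(1+t)$. Its density

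$$h(x_1,x_2)=2e^{-x_1-x_2}(1+e^{-x_1}+e^{-x_2})^{-3}$$

is smooth, strictly positive and log-concave. We use it on the problem of [1], in the coordinates of that paper.

**Proposition 5 (Archimedean steps).** *Let $H$ be Gumbel's bivariate logistic distribution, $f(\boldsymbol x)=[\boldsymbol x]_1$ and $g(\boldsymbol x)=[\boldsymbol x]_1+\varepsilon[\boldsymbol x]_2$ with $\varepsilon>0$. Then $\theta/\varepsilon$ has a finite positive limit as $\varepsilon\to0$. There are absolute constants $\lambda_0,c>0$ such that, for $\lambda_0\le\lambda\le c/\varepsilon$,*

$$\lim_{t\to\infty}\frac{f(\boldsymbol X_t)}{\sigma t}\le-\frac\varepsilon4\quad\text{almost surely}.$$

*Proof.* The first claim holds because the covariance is nonsingular. Take $U=g(\boldsymbol M)$ and $V=-[\boldsymbol M]_2$. Their density $h(u+\varepsilon v,-v)$ is $\rho$-regular for one $\rho$ and all $\varepsilon\in[0,1]$. Propositions 1 and 2 with $K=1$ give

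$$\mathbf E_\pi V^\star\le m(0)+C\lambda\varepsilon+C/\lambda .$$

By dominated convergence, $m(0)$ is continuous in $\varepsilon$. At $\varepsilon=0$, given $U=0$, the variable $\xi=e^V/2$ has density $2(1+\xi)^{-3}$ on $\mathbb R_+$. Hence $\mathbf E\ln\xi=-1$ and $m(0)=\ln2-1<-0.3$. Take $c$ small and $\lambda_0$ large. $\square$

Finally, log-concavity cannot simply be dropped. The proof uses the classical relation between entropy production and cycle fluxes of a Markov chain [12].

**Proposition 6 (steps that are not log-concave).** *Let $n=2$, $f(\boldsymbol x)=3[\boldsymbol x]_1+[\boldsymbol x]_2$, $g(\boldsymbol x)=2[\boldsymbol x]_1+[\boldsymbol x]_2$ and $\lambda\ge2$. For i.i.d. coordinates, the angle is $\arctan(1/7)$.*

1. *If the coordinates are independent uniform signs, then $\lim r_t<0$ almost surely.*
2. *There is a smooth, strictly positive, even density with Gaussian tails, depending on $\lambda$, such that i.i.d. coordinates with this density give $\limsup r_t<0$ almost surely.*

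*Proof.* 1. The four steps have $g$-values $-3,-1,1,3$ and respective $f$-values $-4,-2,2,4$. Put

$$a_{-3}=1,\quad a_{-1}=2^\lambda-1,\quad a_1=3^\lambda-2^\lambda,\quad a_3=4^\lambda-3^\lambda,\qquad b_i=\sum_{j\le i}a_j .$$

The chain $\lfloor\delta_t\rfloor$ moves from $i$ to $i-j\ge0$ with probability $a_j/b_i$. It is irreducible and has a constant negative drift for $i\ge3$. It is therefore positive recurrent, with invariant law $\pi$.

Let $\Phi_j=\Pr_\pi(U^\star=j)-\Pr_\pi(U^\star=-j)$. By (8), $\Phi_1=-3\Phi_3$. Hence $f(\boldsymbol X_t)/(\sigma t)\to2\Phi_1+4\Phi_3=-2\Phi_3$.

The probabilities of the cycle $0\to1\to2\to3\to0$ and of its reversal have ratio

$$R=\frac{a_3\,a_{-1}^3}{a_{-3}\,a_1^3}.$$

This is $189/125$ for $\lambda=2$ and $12691/6859$ for $\lambda=3$. For $\lambda\ge4$, it is at least $(32/27)^\lambda(1-(3/4)^\lambda)>1$. So $R>1$, and the chain is not reversible.

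The relative entropy of a stationary transition with respect to its reversal is therefore positive. The function $i\mapsto\ln(\pi(i)/b_i)$ is Lipschitz, since moves to a neighbouring state have probability at least $4^{-\lambda}$. By (8),

$$0<\sum_{i,i'}\pi(i)P(i,i')\ln\frac{\pi(i)P(i,i')}{\pi(i')P(i',i)}=\mathbf E_\pi\ln\frac{a_{U^\star}}{a_{-U^\star}}=\Phi_3\ln R .$$

Thus $\Phi_3>0$.

2. Constants may now depend on $\lambda$. Put $\ell=f-2g$, so that $f(\boldsymbol X_t)\le\ell(\boldsymbol X_t)$. For sign steps, $\ell(\boldsymbol M^\star)$ has stationary mean $-2\Phi_3<0$. At every state $i\ge3$, it has mean $-2(a_3-1)/4^\lambda<0$. Splitting at the first visit to $\{0,1,2\}$, we find $N$ such that the sum of $\ell(\boldsymbol M_t^\star)$ over a block of $N$ iterations has mean at most $-3$ from every state.

Now let each coordinate be standard normal with probability $\alpha$. Otherwise, let it be a uniform sign plus an independent noise with a smooth even density supported in $[-\eta,\eta]$, where $\eta<1/4$. Each draw is feasible with probability at least $1/2$. The selected steps therefore have uniformly bounded second moments, and every block sum has mean at most some $C_1>0$ independent of $\alpha$ and $\eta$.

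Call $\delta$ *good* if its distance to $\mathbb Z$ exceeds $3N\eta$. From a good state, couple the two algorithms using the same signs. Within the block, they select the same signs until a normal coordinate is drawn, which happens with probability at most $4\lambda N\alpha$. By the Cauchy–Schwarz inequality, the block sum has mean at most $-2$ when $\alpha$ and $\eta$ are small. Fix such an $\alpha$.

In each iteration, the selected step has a normal coordinate with probability at least $\alpha'=(\alpha^2/2)^\lambda$. Any other step changes $\delta$ modulo $1$ by at most $3\eta$. Suppose that $\delta_t$ is not good, with $t\ge L$. Then one of two events occurred in the previous $L$ iterations:

- no selected step had a normal coordinate;
- an offspring with a normal coordinate had $Z$ within $3(N+L)\eta$ of $\mathbb Z$.

Normal variables of variance at least $1$ have uniformly bounded densities modulo $1$. Hence, from every initial state,

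$$\Pr(\delta_t\text{ is not good})\le(1-\alpha')^L+CL(N+L)\eta .$$

Choose $L$, and then $\eta$, to make this at most $1/(C_1+2)$. Every block starting after time $L$ then has mean sum at most $-1$. So, over some fixed longer period, the sum has mean at most $-1$ from every state. The martingale law of large numbers, applied to consecutive periods, gives $\limsup\ell(\boldsymbol X_t)/t<0$. $\square$

## 6 Discussion

For a class of step distributions, consider the smallest population size from which the constant step-size ES succeeds for every distribution in the class and every problem of angle $\theta$. Propositions 3–6 determine it as follows, the orders being for $\theta\to0$.

| Step distributions | Threshold | Lower bound given by |
|---|---|---|
| symmetric log-concave | $\Theta(\theta^{-1/3})$ | uniform on a cube |
| log-concave with mean zero | $\Theta(\theta^{-1})$ | bivariate logistic |
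| i.i.d. symmetric coordinates | infinite at $\theta=\arctan(1/7)$ | uniform signs |

For normal steps, $\lambda=2$ suffices at every angle [1,3]. Between $C\theta^{-1/3}$ and $\theta^{-1}$, all symmetric log-concave distributions have the same rate as the normal one, up to an absolute factor.

The failures found for uniform steps need a very small angle and a constraint direction chosen according to $\lambda$. They are therefore consistent with the good benchmark results of [6]. Small angles can, however, arise from badly scaled variables, since $\theta$ is measured in the metric of the steps.

We have not computed the constants $C$ and $\lambda_0$, and we do not know whether the cube gives the worst constant among symmetric log-concave distributions. The corresponding thresholds under step-size adaptation remain to be determined.
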